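\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{algorithm,algpseudocode}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\|#1\|_n}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Bayes-optimal phase synchronization under Gaussian noise:\\ a tight convex relaxation and its sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $n$ phases from all their pairwise relative phases, observed in Gaussian noise of known standard deviation $\sqrt n/\lambda$, with $\lambda>1$ fixed and $n\to\infty$. Published guarantees of tightness and of a benign landscape for least squares require $\lambda$ to grow with $n$. We replace the unit-modulus constraints with an explicit penalty taken from the Thouless--Anderson--Palmer free energy, and we identify a threshold $\lambda_c\in(1.2,3)$. For $\lambda>\lambda_c$, the convex relaxation of the penalized problem is tight with high probability, and its solution attains the asymptotic Bayes risk exactly. For $1<\lambda<\lambda_c$, no estimator with a diagonal dual certificate attains that risk. For $\lambda$ above a larger absolute constant, with high probability, every second-order critical point of the penalized problem is globally optimal, and a generalized power method finds the optimum from almost every starting point. For every $\lambda>\lambda_c$, the same landscape property holds after lifting to a rank that depends only on $\lambda$.
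\end{abstract}

\section{Introduction}

Phase synchronization asks for a vector
\[
z\in\CC^n_1=\{x\in\CC^n:|x_1|=\dots=|x_n|=1\},
\]
given noisy measurements of the products $z_i\bar z_j$. We work in the Gaussian model
\begin{equation}\label{eq:model}
C=zz^*+\Delta,\qquad \sigma=\sqrt n/\lambda .
\end{equation}
The matrix $\Delta$ is Hermitian with zero diagonal. Its entries above the diagonal are independent circular complex Gaussians of variance $\sigma^2$. Throughout, $\lambda>1$ is fixed and known, and ``with high probability'' means with probability tending to one as $n\to\infty$. At this scale, $z$ can be estimated better than by chance, but not consistently.

The maximum likelihood estimator solves
\begin{equation}\label{eq:P}
\max_{x\in\CC^n_1}\ x^*Cx. \tag{P}
\end{equation}
For small noise, this nonconvex problem has three useful properties. Its semidefinite relaxation is tight~\cite{BBS}. A generalized power method converges to its optimum, and its second-order critical points are optimal~\cite{Boumal}. Boumal proved the last two for $\sigma=O(n^{1/6})$, and his experiments pointed to noise levels close to $\sqrt n$. Later work reached $\sigma=O(\sqrt{n/\log n})$~\cite{ZB}.

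Two difficulties arise when $\sigma$ is proportional to $\sqrt n$. First, the noise nearly cancels the signal at a positive fraction of the nodes, whereas the arguments just cited need a strong signal at every node. Second, the cavity calculations of~\cite{JMR} indicate that neither \eqref{eq:P} nor its relaxation has the smallest possible error.

We show that a single change to \eqref{eq:P} removes both difficulties once $\lambda$ exceeds a constant. The change is to let $|x_i|$ shrink at uncertain nodes, at a precisely chosen price.

Let $I_0,I_1$ be the modified Bessel functions. For $r\ge0$ and $h\in\CC$, set
\[
A(r)=\frac{I_1(2r)}{I_0(2r)},\qquad D(r)=\frac{r}{A(r)},\qquad \eta(h)=\frac{h}{D(|h|)},
\]
with $D(0)=1$. Let $G$ be a standard complex Gaussian, so that $\E|G|^2=1$. Then $\eta(h)$ is the posterior mean of a uniform phase $w$ given $h=sw+\sqrt s\,G$. Write $h_s=s+\sqrt s\,G$ and $Q(s)=\E|\eta(h_s)|^2$. Define $\gamma>0$, $q$ and $b$ by
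\begin{equation}\label{eq:gamma}
\gamma=\lambda^2Q(\gamma),\qquad q=Q(\gamma),\qquad b=\lambda^2(1-q).
\end{equation}
The penalty is the function $\varphi$ on $[0,1)$ determined by
\begin{equation}\label{eq:phi}
\varphi(0)=0,\qquad \varphi'\big(A(r)^2\big)=D(r)+b\quad (r\ge0).
\end{equation}
Section~\ref{sec:scalar} shows that $\gamma$ is unique, that $\varphi''\ge1/2$, and that $\varphi(t)\to\infty$ as $t\to1$. With $H=C/\sigma^2$, we study
\begin{equation}\label{eq:Q}
\max_{x\in\CC^n,\ |x_i|<1}\ f(x)=x^*Hx-\sum_{i=1}^n\varphi(|x_i|^2) \tag{Q}
\end{equation}
and its convex relaxation
\begin{equation}\label{eq:R}
\max_{Z\succeq0,\ Z_{ii}<1}\ \Phi(Z)=\tr(HZ)-\sum_{i=1}^n\varphi(Z_{ii}). \tag{R}
\end{equation}
Both maxima are attained. The critical points of $f$ are the solutions of $x=\eta(Hx-bx)$. These are the Thouless--Anderson--Palmer (TAP) equations of the model, with the Onsager coefficient frozen at its limiting value $b$.

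Optimality is certified by the Hermitian matrix
\[
S(Z)=\diag\big(\varphi'(Z_{11}),\dots,\varphi'(Z_{nn})\big)-H .
\]
We write $S(x)=S(xx^*)$, and denote eigenvalues by $\mu_1\le\mu_2\le\cdots$.

\begin{lemma}\label{lem:cert}
For all feasible $Z,Z'$,
\begin{equation}\label{eq:concave}
\Phi(Z)-\Phi(Z')\ \ge\ \tr\big(S(Z)(Z'-Z)\big)+\frac14\sum_i(Z'_{ii}-Z_{ii})^2 .
\end{equation}
A feasible $Z$ solves \eqref{eq:R} if and only if $S(Z)\succeq0$ and $S(Z)Z=0$. If $Z\ne0$, $S(Z)Z=0$ and $\mu_2(S(Z))>0$, then $Z$ has rank one and is the only solution.
\end{lemma}
\begin{proof}
The gradient of $\Phi$ is $-S(Z)$ and $\varphi''\ge1/2$, which gives \eqref{eq:concave}. The second claim is the first-order condition for a concave function on the semidefinite cone. In the last claim, zero is an eigenvalue of $S(Z)$, so it is the smallest one and it is simple. Hence $Z$ is optimal and has rank one. By \eqref{eq:concave}, any other solution has the same diagonal as $Z$ and has its range in $\ker S(Z)$. It therefore equals $Z$.
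\end{proof}

We measure an estimator $\hat Z=\hat Z(C)$ by its risk $n^{-2}\E\fro{\hat Z-zz^*}^2$, with $z$ uniform on $\CC^n_1$. Yang, Wee and Fan~\cite{YWF} proved that the Bayes risk satisfies
\begin{equation}\label{eq:bayes}
\lim_{n\to\infty}n^{-2}\,\E\fro{zz^*-\E[zz^*\mid C]}^2=1-q^2\qquad\text{for every }\lambda>1 .
\end{equation}
Whether \eqref{eq:R} reaches this value depends on the sign of
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(\lambda)=\max_{\theta<1}\Gamma_\theta,\qquad
\Gamma_\theta=b+\theta-\lambda^2\,\E\frac1{D(|h_\gamma|)-\theta}.
\end{equation}

\begin{lemma}\label{lem:threshold}
There is a constant $\lambda_c\in(1.2,3)$ such that $\Gamma(\lambda)<0$ for $1<\lambda<\lambda_c$ and $\Gamma(\lambda)>0$ for $\lambda>\lambda_c$.
\end{lemma}

A coarse quadrature, on which nothing below relies, suggests $\lambda_c\approx2.3$. Our main result applies in particular to $\sigma=\sqrt n/3$.

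\begin{theorem}\label{thm:tight}
Let $\lambda>\lambda_c$ and $z\in\CC^n_1$. With high probability, \eqref{eq:R} has a unique solution $\hat Z$, it has the form $\hat x\hat x^*$, and $\mu_2(S(\hat x))\ge\Gamma/2$. In particular, $\hat x$ is the unique optimum of \eqref{eq:Q} up to a global phase. Moreover,
\[
\|\hat x\|_2^2/n\to q\qquad\text{and}\qquad |z^*\hat x|/n\to q\qquad\text{in probability.}
\]
For uniform $z$, the risk of $\hat Z$ tends to the Bayes risk $1-q^2$, and
\begin{equation}\label{eq:postmean}
n^{-2}\,\E\fro{\hat Z-\E[zz^*\mid C]}^2\to0 .
\end{equation}
\end{theorem}

If phases are wanted, it suffices to normalize the entries of $\hat x$. Indeed, \eqref{eq:postmean} gives $\E|z^*x|^2=\E[x^*\hat Zx]+o(n^2)$ for every estimator $x\in\CC^n_1$, and the phases of $\hat x$ maximize $|\hat x^*x|$. They therefore have asymptotically the largest mean squared correlation with $z$ among all estimators in $\CC^n_1$, including the solution of \eqref{eq:P}.

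No other penalty does better than $\lambda_c$. Call a Hermitian estimator $\hat Z(C)$ \emph{diagonally certified} if, almost surely, there is a real diagonal matrix $\Lambda$ such that
\[
\Lambda-H\succeq0\qquad\text{and}\qquad(\Lambda-H)\hat Z=0 .
\]
By the optimality conditions, this class contains all maximizers of $\tr(CZ)-\psi(\diag Z)$ over $Z\succeq0$. Here $\psi$ is any convex function that is finite at some positive vector, and it may depend on the data. The spectral relaxation and the classical semidefinite relaxation are examples. The class is also closed under rescaling and under spectral truncation.

\begin{theorem}\label{thm:converse}
Let $1<\lambda<\lambda_c$ and let $z$ be uniform on $\CC^n_1$. Every sequence of diagonally certified estimators satisfies
\[
\liminf_{n\to\infty}\ n^{-2}\,\E\fro{\hat Z-zz^*}^2>1-q^2 .
\]
\end{theorem}

The last two theorems show that one need not solve \eqref{eq:R} in the space of $n\times n$ matrices. They involve an absolute constant $\lambda_0\ge3$. The value given by our proof is large, and we have not tried to reduce it. Algorithm~\ref{alg:gpm} in Section~\ref{sec:gpm} is a power method in which entries are normalized softly.

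\begin{theorem}\label{thm:gpm}
Let $\lambda\ge\lambda_0$. There are $K<\infty$ and $\rho<1$, depending only on $\lambda$, such that the following holds with high probability. Started at a leading eigenvector $x_0$ of $C$ with $\|x_0\|_2^2=n$, Algorithm~\ref{alg:gpm} converges to a global optimum $\hat x$ of \eqref{eq:Q}, and $\|x_k-\hat x\|_2\le K\rho^k\sqrt n$ for all $k$.
\end{theorem}

A point is \emph{second-order critical} if the gradient vanishes there and the Hessian is negative semidefinite.

\begin{theorem}\label{thm:landscape}
\emph{(a)} Let $\lambda\ge\lambda_0$. With high probability, every second-order critical point of \eqref{eq:Q} is a global optimum, and Algorithm~\ref{alg:gpm} converges to a global optimum from Lebesgue-almost every $x_0\in\CC^n$.

\emph{(b)} Let $\lambda>\lambda_c$. There is $p_0$, depending only on $\lambda$, such that the following holds with high probability. For all $p\ge p_0$, every second-order critical point of $X\mapsto\Phi(XX^*)$ on its domain in $\CC^{n\times p}$ satisfies $XX^*=\hat x\hat x^*$.
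\end{theorem}

Here is the mechanism, informally, for large $\lambda$. The noise in $H$ has norm about $2\lambda$. Most multipliers $\varphi'(|\hat x_i|^2)$ are close to $\lambda^2$, but the smallest are close to $1+b$, far below the noise level. Eliminating the typical nodes by a Schur complement lowers a small multiplier by about $1$. What remains is the margin $b$. It is close to $1/2$, because a well estimated phase still fluctuates in one of its two real directions.

\subsection*{Related work}

Tightness for \eqref{eq:P} was proved for $\sigma=O(n^{1/4})$ by Bandeira, Boumal and Singer~\cite{BBS}. Zhong and Boumal~\cite{ZB} extended it to $\sigma=O(\sqrt{n/\log n})$, together with convergence of the power method. Criteria based on the condition number of the certificate turn such estimates into landscape results; see~\cite{McRae,Ling} and their references. At higher noise, Gao and Zhang~\cite{GZ} show that the classical relaxation is minimax optimal to first order when $\sigma^2=o(n)$, and Zhang~\cite{Zhang} bounds its distance to the maximum likelihood estimator. None of these results gives exact tightness or the exact Bayes risk for fixed $\lambda$. Our theorems concern \eqref{eq:Q}; we make no claim about the landscape of \eqref{eq:P}.

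Javanmard, Montanari and Ricci-Tersenghi~\cite{JMR} predicted that the classical relaxation comes close to the Bayes risk without reaching it. The established route to that risk is approximate message passing (AMP)~\cite{DAM,PWBM}, so efficient Bayes-optimal estimation is not itself new. What we add is that one fixed convex program achieves it, with a rank-one solution and a certificate. Ivkov and Schramm~\cite{IS} simulate AMP by a semidefinite hierarchy, whose level grows with the number of iterations simulated.

The TAP free energy goes back to~\cite{TAP}. For synchronization of signs, Fan, Mei and Montanari~\cite{FMM} and Celentano, Fan and Mei~\cite{CFM} relate its critical points to the posterior mean. They prove local strong convexity for all $\lambda>1$, and control a sublevel set for large $\lambda$. They do not obtain a tight convex relaxation, and Theorem~\ref{thm:landscape} differs from their results in covering the entire domain.

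Several of our tools are borrowed. The construction in Section~\ref{sec:amp} is a form of Bolthausen's conditioning method~\cite{Bolthausen}. Applying the Sudakov--Fernique inequality after conditioning on AMP iterates is due to Celentano~\cite{Celentano}. Vanishing side information is used as in~\cite{DAM}. Sections~\ref{sec:gpm} and~\ref{sec:socp} follow the strategy of~\cite{Boumal}: first locate the candidate points, then certify them. The test directions for Theorem~\ref{thm:landscape}(b) are adapted from~\cite{MMMO}.

\subsection*{Notation}

We write $\avg(u)=\frac1n\sum_iu_i$, $\ip uv=u^*v/n$ and $\nn u^2=\ip uu$. We set $\dist(x,y)=\min_{|w|=1}\nn{wx-y}$. Scalar functions and products act entrywise on vectors, and $\one$ is the all-ones vector. The symbol $o(1)$ denotes a term tending to zero in probability as $n\to\infty$, in $\nn\cdot$ for vectors and in $\op\cdot$ for matrices. The letter $K$ denotes constants depending only on $\lambda$.

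Conjugating by $\diag(z)$ preserves the law of $\Delta$ and the form of our problems. Unless stated otherwise, we therefore take $z=\one$, so that
\[
H=\frac{\lambda^2}{n}\one\one^*+\lambda W .
\]
Here $W$ is a GUE matrix, with entries of variance $1/n$, whose diagonal has been erased. The erased diagonal is $o(1)$, and $\op W=2+o(1)$.

\section{The penalty and the threshold}\label{sec:scalar}

The following facts about Bessel functions are proved in Appendix~\ref{app:bessel}.

\begin{lemma}\label{lem:bessel}
The function $A$ increases from $0$ to $1$, and $D$ increases from $1$ to $\infty$. For $r>0$,
\begin{equation}\label{eq:riccati}
0<A'<\frac1D,\qquad 1-A^2=\frac12\Big(A'+\frac1D\Big),\qquad \frac1{2D}<1-A^2<\frac1D .
\end{equation}
Furthermore, $A^2=(1-1/D)(1+y/D)$ for a strictly decreasing function $y(r)\in(0,1)$.
\end{lemma}

The real Jacobian $\nabla\eta$ is symmetric, with eigenvalues $A'$ and $1/D$. Hence $\eta$ is $1$-Lipschitz and, with $\partial$ the Wirtinger derivative,
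\begin{equation}\label{eq:eta}
\tfrac12\fro{\nabla\eta}^2\ \le\ 1-|\eta|^2\ =\ \partial\eta .
\end{equation}
The variable $u=|h_s|^2$ has density
\begin{equation}\label{eq:density}
p_s(u)=s^{-1}e^{-s-u/s}I_0(2\sqrt u).
\end{equation}
Given $|h_s|=r$, the argument $\vartheta$ of $h_s$ has density proportional to $e^{2r\cos\vartheta}$. Together with termwise integration of the series of $I_1$, this gives
\begin{equation}\label{eq:nishimori}
\E\big[\eta(h_s)\bigm| |h_s|\big]=A(|h_s|)^2,\qquad \E\frac1{D(|h_s|)}=\frac{1-e^{-s}}s .
\end{equation}

\begin{lemma}\label{lem:penalty}
The function $Q$ is increasing, and $s\mapsto s/Q(s)$ is an increasing bijection from $(0,\infty)$ to $(1,\infty)$. We have $(1-e^{-\gamma})/2\le b<1$. The penalty $\varphi$ is real analytic on $[0,1)$, with
\[
\varphi'\ge1+b,\qquad \varphi''\ge\tfrac12,\qquad \tfrac12\le(1-t)\varphi'(t)\le2 .
\]
\end{lemma}
\begin{proof}
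The posterior mean of $w$ strictly improves on the best linear estimator, so $1-Q(s)<1/(1+s)$. Equivalently, $s(1-Q)<Q$, which gives $b<1$. The lower bound on $b$ follows from $\lambda^2\ge\gamma$, \eqref{eq:riccati} and \eqref{eq:nishimori}.

For a standard complex Brownian motion $B$, the posterior mean $\eta(sw+B_s)$ is a martingale in the filtration of the observations. It\^o's formula gives the standard identity $Q'(s)=\frac12\E\fro{\nabla\eta(h_s)}^2$. By \eqref{eq:eta}, $0<sQ'\le s(1-Q)<Q$. Also $Q'(0)=1$ and $Q\le1$. This proves the first sentence.

The map $u\mapsto t=u/D(\sqrt u)^2$ is analytic near $[0,\infty)$, with derivative $A'/D>0$. Hence $\varphi$ is analytic. Since $t=(1-1/D)(1+y/D)$ and $y/D$ decreases, $dt/dD\le D^{-2}(1+y/D)\le2$. Thus $\varphi''\ge1/2$. The remaining bounds follow from \eqref{eq:phi} and \eqref{eq:riccati}.
\end{proof}

From now on, $A$ and $D$ inside an expectation are evaluated at $|h_\gamma|$.

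\begin{lemma}\label{lem:theta}
We have $\Gamma_\theta\to-\infty$ as $\theta\to-\infty$ and as $\theta\to1$, and $\Gamma_\theta<0$ for $\theta\le0$. If $\Gamma\ge0$, then the maximizer $\theta$ in \eqref{eq:Gamma} lies in $(0,1)$ and satisfies
\begin{equation}\label{eq:subcritical}
\lambda^2\,\E\frac{1-A^2}{D-\theta}\le1 .
\end{equation}
\end{lemma}
\begin{proof}
The limit at $-\infty$ is clear. The limit at $1$ holds because $D(r)-1\sim r^2/2$ near zero and $p_\gamma(0)>0$. For $a\ge0$, we have $D+a\le(1+a)D$ and $\lambda^2\E[1/D]>b$. Hence $\Gamma_{-a}<b-a-b/(1+a)\le0$.

At the maximizer, differentiation gives $\lambda^2\E(D-\theta)^{-2}=1$. If $\theta>0$, then $1-A^2\le1/D\le1/(D-\theta)$, and \eqref{eq:subcritical} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Integration by parts against \eqref{eq:density} gives
\[
\lambda^{-2}=q/\gamma=\E[(A'+A^2)/D].
\]
By \eqref{eq:riccati}, it follows that $\Gamma_\theta=\lambda^2\E\kappa_\theta(|h_\gamma|)$, where
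\[
\kappa_\theta=1-A^2+\frac\theta D\Big(2-A^2-\frac1D\Big)-\frac1{D-\theta}
\]
does not depend on $\lambda$. Substituting $A^2=(1-1/D)(1+y/D)$ yields
\[
\frac{D^2}{D-1}\,\kappa_\theta=\theta-\frac{\theta^2}{(D-\theta)(D-1)}-y\Big(1+\frac\theta D\Big).
\]
For $\theta\in(0,1)$, the right side increases strictly with $r$, starting from $-\infty$.

Suppose $\Gamma(\lambda)\ge0$, with maximizer $\theta\in(0,1)$. Then $\kappa_\theta$ changes sign exactly once, from negative to positive, at some $r_0$. Let $\lambda'>\lambda$, with corresponding $\gamma'>\gamma$. The ratio $\ell=p_{\gamma'}/p_\gamma$ is strictly increasing, so
\[
\E\kappa_\theta(|h_{\gamma'}|)-\ell(r_0^2)\,\E\kappa_\theta(|h_\gamma|)
=\E\big[\kappa_\theta(|h_\gamma|)\big(\ell(|h_\gamma|^2)-\ell(r_0^2)\big)\big]>0 .
\]
Thus $\Gamma(\lambda')>0$. It remains to set $\lambda_c=\inf\{\lambda>1:\Gamma(\lambda)\ge0\}$. Appendix~\ref{app:bounds} shows that $1.2<\lambda_c<3$.
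\end{proof}

\section{An approximate critical point}\label{sec:amp}

We construct the noise matrix together with an approximate critical point of $f$. The construction uses $z$ and serves only in the proofs.

Fix $k\ge2$ and $\gamma_1\in(0,\gamma]$. Let $q_j=Q(\gamma_j)$ and $\gamma_{j+1}=\lambda^2q_j$. By Lemma~\ref{lem:penalty}, $\gamma_j\to\gamma$. Let $g_0,\dots,g_{k+1}$ be standard complex Gaussian vectors in $\CC^n$ and let $W'$ be a GUE matrix, all independent.

Set $h^1=\gamma_1\one+\sqrt{\gamma_1}\,g_0$. For $j=1,\dots,k$, let $m^j=\eta(h^j)$. Choose $e_j$ by Gram--Schmidt, so that $e_1,\dots,e_j$ are orthonormal for $\ip\cdot\cdot$ and their span contains $m^j$. In case of linear dependence, make any measurable choice. Then set
\begin{equation}\label{eq:iterates}
h^{j+1}=\gamma_{j+1}\one+\lambda\sum_{l=1}^j\ip{e_l}{m^j}\,g_l .
\end{equation}
Note that $e_j$ depends only on $g_0,\dots,g_{j-1}$. Let $\Pi_j$ be the orthogonal projector onto $\{e_1,\dots,e_j\}^\perp$, with $\Pi_0=I$. Let $L=\frac1n\sum_{l=1}^kg_le_l^*$, so that $h^{j+1}=\gamma_{j+1}\one+\lambda Lm^j$.

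\begin{lemma}\label{lem:coupling}
The noise $W$ can be realized independently of $g_0$, in such a way that
\[
W=L+L^*+\Pi_kW'\Pi_k+o(1).
\]
\end{lemma}
\begin{proof}
Take further independent real variables $\zeta_l\sim N(0,1/n)$, and define
\[
W_j=\frac1n\sum_{l=j}^k\big(\zeta_le_le_l^*+\Pi_lg_le_l^*+e_lg_l^*\Pi_l\big)+\Pi_kW'\Pi_k .
\]
We claim that, given $g_0,\dots,g_{j-1}$, the matrix $W_j$ has the law of $\Pi_{j-1}W'\Pi_{j-1}$. This holds for $j=k+1$.

If it holds for $j+1$, then the conditional law of $W_{j+1}$ does not depend on $(g_j,\zeta_j)$. Given $g_0,\dots,g_{j-1}$, the blocks $\zeta_j$, $\Pi_jg_j/\sqrt n$ and $W_{j+1}$ are therefore independent. They have the laws of the blocks of a GUE matrix for the splitting $\CC e_j\oplus\operatorname{range}\Pi_j$. This proves the claim for $j$.

Thus $W_1$ is GUE and independent of $g_0$. Erase its diagonal to obtain $W$. Finally, $\zeta_l=o(1)$ and $\E\nn{g_l-\Pi_lg_l}^2=l/n$.
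\end{proof}

For $a\in\CC^{k+2}$, write $g[a]=\sum_la_lg_l$. We repeatedly use the uniform law of large numbers, in the following form. If $\psi$ is continuous with polynomial growth, then
\begin{equation}\label{eq:ulln}
\sup_{\|a\|_2,\|a'\|_2\le R}\big|\avg\psi(g[a],g[a'])-\E\psi(g[a]_1,g[a']_1)\big|=o(1)
\end{equation}
for each fixed $R$. The expectation is a continuous function of the Gram matrix of $a,a'$. Since the bound is uniform, it applies to coefficients that depend on the $g_l$.

\begin{lemma}\label{lem:amp}
For $j\le k$, the empirical law of the entries of $h^j$ converges in probability to the law of $h_{\gamma_j}$, together with its moments. Both $\nn{m^j}^2$ and $\ip\one{m^j}$ tend to $q_j$. With $m^0=0$,
\begin{equation}\label{eq:onsager}
Hm^j=h^{j+1}+\lambda^2(1-q_j)m^{j-1}+o(1).
\end{equation}
There are deterministic numbers $\tau_k\to0$ such that
\begin{equation}\label{eq:tau}
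\nn{m^k-m^{k-1}}+\nn{S(m^k)m^k}\le\tau_k+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Write $h^j=\gamma_j\one+g[a^j]$. Then $\|a^1\|_2^2=\gamma_1$, the vector $a^1$ is orthogonal to the other $a^j$, and $(a^{j+1})^*a^{l+1}=\lambda^2\ip{m^j}{m^l}$. The first two claims follow by induction from \eqref{eq:ulln} and \eqref{eq:nishimori}.

By \eqref{eq:ulln}, Gaussian integration by parts and \eqref{eq:eta}, we have $\ip{g_l}{m^j}=(1-q_j)a^j_l+o(1)$. Hence $L^*m^j=\lambda(1-q_j)m^{j-1}+o(1)$. Since $\Pi_km^j=0$, Lemma~\ref{lem:coupling} gives \eqref{eq:onsager}.

The same induction shows that $\ip{m^j}{m^{j+1}}$ has a deterministic limit, which does not depend on $k>j$. This limit is real, because $\eta$ commutes with complex conjugation. Let $\delta_j=\lim_n\nn{m^{j+1}-m^j}^2$.

If $G,G'$ are standard complex Gaussians with real correlation $c$, then
\[
\E|\eta(\gamma+\sqrt\gamma\,G)-\eta(\gamma+\sqrt\gamma\,G')|^2
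\le\gamma(1-c)\,\E\fro{\nabla\eta(h_\gamma)}^2\le(1-q)\,\gamma\,\E|G-G'|^2 .
\]
The first inequality follows from the Hermite expansion and $1-c^d\le d(1-c)$. The second follows from \eqref{eq:eta}.

Apply this bound to the limiting law of $(h^j,h^{j+1})$. Since $\eta$ is Lipschitz, replacing $\gamma_j$ and $\gamma_{j+1}$ with $\gamma$ causes an error that vanishes as $j\to\infty$. Also, $\nn{h^{j+1}-h^j}^2\to(\gamma_{j+1}-\gamma_j)^2+\lambda^2\delta_{j-1}$ for $j\ge2$. We obtain $\limsup\delta_j\le b\limsup\delta_j$. Since $b<1$ and $\delta_j\le4$, it follows that $\delta_j\to0$.

Finally, $S(m^k)m^k=h^k+bm^k-Hm^k$ by \eqref{eq:phi}. Combining this with \eqref{eq:onsager} gives \eqref{eq:tau}.
\end{proof}

\section{Tightness of the convex relaxation}\label{sec:tight}

We need the following standard comparison.

\begin{lemma}\label{lem:SF}
Let $W'$ be GUE and let $g$ be a standard complex Gaussian vector. Let $\Pi$ be an orthogonal projector of bounded corank, $U$ a set of vectors with $\nn u=1$, and $R\colon U\to\mathbb R$ a function bounded above. Assume $(\Pi,U,R)$ is independent of $(W',g)$. Then
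\[
\sup_{u\in U}\big\{\lambda\ip{\Pi u}{W'\Pi u}+R(u)\big\}
\le\sup_{u\in U}\big\{2\lambda\nn{\Pi u}\Re\ip gu+R(u)\big\}+o(1).
\]
\end{lemma}
\begin{proof}
Condition on $(\Pi,U,R)$. For $X_v=\ip v{W'v}$ and $Y_v=2\nn v\Re\ip gv$,
\[
n\E(Y_v-Y_w)^2-n\E(X_v-X_w)^2=(\nn v^2-\nn w^2)^2+2\big|\nn v\nn w-\ip vw\big|^2\ge0 .
\]
The Sudakov--Fernique inequality~\cite[Thm.~2.2.3]{AT} says that, between Gaussian processes with equal means, larger increments give a larger expected supremum. Apply it to $\lambda X_{\Pi u}+R(u)$ and $\lambda Y_{\Pi u}+R(u)$. Both suprema have variance $O(\lambda^2/n)$, by Gaussian concentration. Finally, $\nn{g-\Pi g}=o(1)$.
\end{proof}

In the rest of this section, $\lambda>\lambda_c$ and $\gamma_1=\gamma$, so that $\gamma_j=\gamma$ for all $j$. We write $m=m^k$.

The next lemma is the central estimate. It tolerates arbitrary changes to a small fraction of the moduli, so no entrywise control of the optimum is needed.

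\begin{lemma}\label{lem:gap}
There is $\varepsilon_0>0$, depending only on $\lambda$, with the following property. For each sufficiently large $k$, with high probability,
\[
\mu_2\big(\diag\varphi'(t)-H\big)\ge\Gamma/2\qquad
\text{for all }t\in[0,1)^n\text{ with }\nn{t-|m|^2}\le\varepsilon_0 .
\]
\end{lemma}
\begin{proof}
Let $\theta$ be the maximizer of Lemma~\ref{lem:theta}, and put $w(t)=1/(\varphi'(t)-b-\theta)$. This function is positive on $[0,1)$ and extends continuously to $[0,1]$. By uniform continuity, $\nn{w(t)-w(|m|^2)}\le\omega(\varepsilon_0)$, where $\omega$ depends only on $\lambda$ and $\omega(\varepsilon_0)\to0$ as $\varepsilon_0\to0$.

By the Courant--Fischer theorem, it suffices to show that $M\le-\Gamma/2$, where
\[
M=\sup_{u,t}\Big\{\lambda^2|\ip\one u|^2+\lambda\ip u{Wu}-\avg\frac{|u|^2}{w(t)}\Big\}-b-\theta .
\]
The supremum is over the admissible $t$ and over $u\perp m^{k-1}$ with $\nn u=1$.

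Apply Lemma~\ref{lem:coupling}, and then Lemma~\ref{lem:SF} with $g=g_{k+1}$. Up to $o(1)$, we obtain an upper bound on $M$ by replacing $\ip u{Wu}$ with $2\Re\ip\xi u$, where
\[
\xi=Lu+\nn{\Pi_ku}\,g_{k+1}=g[a],\qquad
a=\big(0,\ip{e_1}u,\dots,\ip{e_k}u,\nn{\Pi_ku}\big).
\]
The coefficients satisfy
\begin{equation}\label{eq:orth}
\|a\|_2=1,\qquad (a^k)^*a=\lambda\ip{m^{k-1}}u=0 .
\end{equation}

For the signal term, set $c=\lambda^2\ip{\one-m}u$, so that $|c|\le2\lambda^2$. Since $u\perp m^{k-1}$, \eqref{eq:tau} gives
\[
\lambda^2|\ip\one u|^2\le2\Re\ip{c(\one-m)}u-\frac{|c|^2}{\lambda^2}+K\tau_k+o(1).
\]
Let $v=\lambda\xi+c(\one-m)$. Completing the square in each coordinate,
\[
2\Re\ip vu-\avg\frac{|u|^2}{w(t)}\le\avg\big(w(t)|v|^2\big).
\]
By \eqref{eq:ulln}, $\avg|v|^4\le K+o(1)$ uniformly in $u$, with $K$ independent of $k$. By Cauchy--Schwarz, replacing $w(t)$ with $w(|m|^2)=1/(D(|h^k|)-\theta)$ costs at most $K\omega(\varepsilon_0)+o(1)$.

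By \eqref{eq:orth}, the Gaussian variables that correspond to $\xi$ and $h^k$ in \eqref{eq:ulln} are independent. The cross term in $|v|^2$ therefore averages to zero. Using \eqref{eq:nishimori}, we get, uniformly in $u$,
\[
\avg\big(w(|m|^2)|v|^2\big)=\lambda^2\,\E\frac1{D-\theta}+|c|^2\,\E\frac{1-A^2}{D-\theta}+o(1).
\]
By \eqref{eq:subcritical}, the second term is at most $|c|^2/\lambda^2$. Altogether,
\[
M\le-\Gamma+K\tau_k+K\omega(\varepsilon_0)+o(1).
\]
Choose $\varepsilon_0$ small and $k$ large.
\end{proof}

\begin{lemma}\label{lem:nearopt}
There is $\delta>0$, depending only on $\lambda$, such that the following holds with high probability. Every feasible $Z$ with $\Phi(Z)\ge\max\Phi-\delta n$ is nonzero and satisfies $\mu_2(S(Z))\ge\Gamma/2$.
\end{lemma}
\begin{proof}
Let $\tau>0$ be small. For $k$ large, with high probability,
\[
\nn{S(m)m}\le\tau,\qquad \nn m^2\ge q/2,\qquad \mu_2(S(m))\ge\Gamma/2 .
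\]
Some eigenvalue of $S(m)$ has modulus at most $\tau/\nn m<\Gamma/2$, and it must be the smallest one. Let $P$ be the projector onto the orthogonal complement of its eigenvector. Then
\begin{equation}\label{eq:Pm}
S(m)\succeq\tfrac\Gamma2P-K\tau I,\qquad \nn{Pm}\le2\tau/\Gamma .
\end{equation}
Since $\tr Z\le n$, inequality \eqref{eq:concave} gives, for every feasible $Z$,
\begin{equation}\label{eq:growth}
\frac{\Phi(mm^*)-\Phi(Z)}n\ge\frac\Gamma2\,\frac{\tr(PZ)}n+\frac14\nn{\diag Z-|m|^2}^2-K\tau .
\end{equation}
Choose $\delta$ and $\tau$ so that $4(\delta+K\tau)\le\min(\varepsilon_0,q/4)^2$. If $\Phi(Z)\ge\max\Phi-\delta n$, then $\tr Z\ge qn/4$, and Lemma~\ref{lem:gap} applies to $t=\diag Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Any solution $\hat Z$ satisfies $S(\hat Z)\hat Z=0$. By Lemmas~\ref{lem:nearopt} and~\ref{lem:cert}, it is unique, it equals $\hat x\hat x^*$ for some $\hat x$, and $\mu_2(S(\hat x))\ge\Gamma/2$.

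At $Z=\hat Z$, the left side of \eqref{eq:growth} is nonpositive. Hence $\nn{P\hat x}\le K\sqrt\tau$ and $|\nn{\hat x}^2-\nn m^2|\le K\sqrt\tau$. Together with \eqref{eq:Pm}, this gives $\dist(\hat x,m)\le K\sqrt\tau$.

The law of $H$ does not depend on $k$, and $\tau$ is arbitrary. Lemma~\ref{lem:amp} therefore shows that $\nn{\hat x}^2$ and $|\ip\one{\hat x}|$ tend to $q$. It follows that
\[
n^{-2}\fro{\hat Z-zz^*}^2=\nn{\hat x}^4-2|\ip z{\hat x}|^2+1\to1-q^2
\]
in probability. The entries of every feasible $Z$ are bounded by one, so the expectation converges too. Equation \eqref{eq:postmean} follows from \eqref{eq:bayes} and the orthogonality property of conditional expectation.
\end{proof}

\begin{remark}
Tightness survives arbitrary small perturbations. Replace $H$ with $H+E$, where $E$ is Hermitian, may depend on the data, and satisfies $\op E\le\min(\delta/2,\Gamma/4)$. Any new solution $Z$ satisfies $\Phi(Z)\ge\max\Phi-\delta n$. Its certificate $S(Z)-E$ thus has $\mu_2\ge\Gamma/4$, so $Z$ is again unique and of rank one.
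\end{remark}

\section{Below the threshold}\label{sec:converse}

We show that a Bayes-optimal estimator determines most entries of its certificate, and that these entries are incompatible with positive semidefiniteness when $\Gamma<0$.

We use Pastur's theorem~\cite{Pastur}. Let $d\in\mathbb R^n$ be independent of a GUE matrix $W'$, with empirical law converging to that of $D(|h_\gamma|)+b$. Then the spectral distribution of $\diag(d)-\lambda W'$ converges in probability to a law $\nu$. Its Stieltjes transform $F(\zeta)=\int(x-\zeta)^{-1}d\nu(x)$ satisfies
\begin{equation}\label{eq:pastur}
F(\zeta)=\E\frac1{D+b-\zeta-\lambda^2F(\zeta)},\qquad\Im\zeta>0 .
\end{equation}

\begin{lemma}\label{lem:edge}
If $\Gamma<0$, then $\nu((-\infty,0))>0$.
\end{lemma}
\begin{proof}
Otherwise, $F$ extends analytically to real $\zeta<0$. The function $\theta(\zeta)=\zeta+\lambda^2F(\zeta)-b$ is continuous there, and tends to $-\infty$ with $\zeta$. Wherever $\theta(\zeta)<1$, passing to the limit in \eqref{eq:pastur} gives $\Gamma_{\theta(\zeta)}=\zeta$. Since $\Gamma_\theta\to-\infty$ as $\theta\to1$, the function $\theta(\zeta)$ cannot reach $1$. Thus $\Gamma\ge\zeta$ for all $\zeta<0$, a contradiction.
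\end{proof}

In the rest of this section, $z$ is uniform on $\CC^n_1$. We carry out the construction of Section~\ref{sec:amp} independently of $z$. We then multiply all vectors entrywise by $z$ and conjugate all matrices by $\diag(z)$.

\begin{lemma}\label{lem:unique}
Let $\lambda>1$, and suppose the risk of $\hat Z$ tends to $1-q^2$ along a subsequence. For each $\varepsilon>0$ there is $\gamma_1\in(0,\gamma]$ such that, for all large $k$, along that subsequence,
\[
\limsup_n\ n^{-2}\,\E\fro{\hat Z-m^k(m^k)^*}^2\le\varepsilon .
\]
\end{lemma}
\begin{proof}
The vector $h^1$ is an observation of $z$ in independent Gaussian noise. Their mutual information is at most $n\gamma_1$. Let $M_n(\ell)$ be the Bayes risk given $C$ when $\lambda^2=\ell$, and let $M'_n(\ell)\le M_n(\ell)$ be the Bayes risk given $(C,h^1)$.

By the I-MMSE identity~\cite{GSV}, the conditional mutual information $I(z;h^1\mid C)$ has derivative $-\frac n2(M_n-M_n')$ with respect to $\ell$. Hence $\int_0^\infty(M_n-M_n')\,d\ell\le2\gamma_1$. Both risks are nonincreasing in $\ell$, so
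\[
M_n'(\lambda^2)\ge M_n(\lambda^2+\sqrt{\gamma_1})-2\sqrt{\gamma_1}.
\]
By \eqref{eq:bayes} and the continuity of $q$ in $\lambda$, we can choose $\gamma_1$ so that $\liminf M_n'(\lambda^2)\ge1-q^2-\varepsilon/8$.

Run the recursion \eqref{eq:onsager} from $h^1$ without its error term. Since $\eta$ is Lipschitz, this produces a function $\tilde m$ of $(C,h^1)$ with $\tilde m=m^k+o(1)$ and $|\tilde m_i|\le1$. The risk of $\tilde m\tilde m^*$ tends to $1-q_k^2$, which is at most $1-q^2+\varepsilon/8$ for large $k$.

Both $\hat Z$ and $\tilde m\tilde m^*$ are functions of $(C,h^1)$. Their normalized mean squared distances to $\E[zz^*\mid C,h^1]$ equal their excess risks over $M'_n(\lambda^2)$. In the limit, these are at most $\varepsilon/4$. The triangle inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By Lemma~\ref{lem:edge}, there is $\beta>0$ with $\nu((-\infty,-2\beta))>2\beta$. Choose $R$ so that $|h_\gamma|\notin[1/R,R]$ has probability less than $\beta/2$. Suppose the theorem fails. By \eqref{eq:bayes}, the risk of $\hat Z$ then tends to $1-q^2$ along a subsequence.

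Set $h=\gamma z+\sqrt{\gamma/\gamma_k}\,(h^k-\gamma_kz)$ and $m=\eta(h)$. The empirical law of $|h|$ converges to that of $|h_\gamma|$. Up to a term of bounded rank and an $o(1)$ term, $S(m)$ equals $\diag(D(|h|)+b)-\lambda W'$, with $W'$ independent of $h$. Its spectral distribution thus converges to $\nu$.

Let $\varepsilon>0$ and $x=\hat Zm/\|m\|_2^2$. Then $(\Lambda-H)x=0$ and $\nn{x-m}\le\fro{\hat Z-mm^*}/(n\nn m)$. The limit of $\nn{h-h^k}$ vanishes as $k\to\infty$. By Lemma~\ref{lem:unique}, \eqref{eq:tau} and Markov's inequality, we can therefore choose $\gamma_1$ and $k$ so that
\[
\nn{x-m}\le\varepsilon,\qquad \nn{Hx-h-bm}\le\varepsilon
\]
with probability at least $1/2$, for all large $n$ in the subsequence.

Call $i$ good if $|h_i|\in[1/R,R]$ and both errors above are at most $\sqrt\varepsilon$ in coordinate $i$. Take $\varepsilon$ small in terms of $\beta$ and $R$. Then, with probability at least $1/2-o(1)$, at most $\beta n$ indices are not good, and every good $i$ satisfies
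\[
\big|\Lambda_{ii}-D(|h_i|)-b\big|=\Big|\frac{(Hx)_i}{x_i}-\frac{h_i+bm_i}{m_i}\Big|\le\beta .
\]
Since $\Lambda-H\succeq0$, we have $S(m)\succeq-\beta I$ on the vectors supported on good indices. So $S(m)$ has at most $\beta n$ eigenvalues below $-\beta$. This contradicts the choice of $\beta$.
\end{proof}

\section{The generalized power method}\label{sec:gpm}

We adapt the method of~\cite{JNRS,Boumal} to \eqref{eq:Q}, and return to $z=\one$. Let $\alpha=3\lambda$. We work on the high-probability event $\op W<3$, on which $H+\alpha I\succ0$.

\begin{algorithm}[h]
\caption{Generalized power method with soft normalization}\label{alg:gpm}
\begin{algorithmic}[1]
\State \textbf{Input:} $H=C/\sigma^2$ and $x_0\in\CC^n$
\State Define $T(x)$ as the unique $x'$ with $|x'_i|<1$ and
\[
\big(\varphi'(|x'_i|^2)+\alpha\big)\,x'_i=\big((H+\alpha I)x\big)_i,\qquad i=1,\dots,n
\]
\For{$k=0,1,2,\dots$}
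\State $x_{k+1}=T(x_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

The map $T$ is well defined because $r\mapsto(\varphi'(r^2)+\alpha)r$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. Each step costs one matrix-vector product and $n$ scalar inversions. Since $\nabla f(x)=-2S(x)x$, the fixed points of $T$ are exactly the critical points of $f$.

\begin{lemma}\label{lem:ascent}
If $x$ is feasible and $x'=T(x)$, then
\[
f(x')-f(x)\ge\|x'-x\|_2^2,\qquad S(x')x'=(H+\alpha I)(x-x').
\]
\end{lemma}
\begin{proof}
Let $\Psi(x)=\sum_i\varphi(|x_i|^2)+\alpha\|x\|_2^2$, so that $f(x)=x^*(H+\alpha I)x-\Psi(x)$. The first term is convex. So is $\Psi(x)-\|x\|_2^2$, because $\varphi$ is convex and $\varphi'\ge1$. By definition, $\nabla\Psi(x')=2(H+\alpha I)x$. Add the gradient inequality for the first term at $x$ to the one for $\Psi$ at $x'$ to obtain the first claim. The second claim restates the definition of $T$.
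\end{proof}

\begin{lemma}\label{lem:twosteps}
There is an absolute constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$, the following holds with high probability. For all $x$ with $\nn x\le1$ and $|\ip\one x|\ge1/2$,
\[
\dist(T(x),\one)\le34/\lambda\le1/2\qquad\text{and}\qquad\mu_2\big(S(T(T(x)))\big)\ge1/10 .
\]
\end{lemma}
\begin{proof}
The map $T$ commutes with global phase shifts, so assume $\ip\one x>0$. Write $(H+\alpha I)x=a\one+e$, with $a=\lambda^2\ip\one x\ge\lambda^2/2$ and $\nn e\le6\lambda$. Let $x'=T(x)$ and $s_i=\varphi'(|x_i'|^2)+\alpha$, so that $s_ix_i'=a+e_i$.

By Lemma~\ref{lem:penalty}, $s_i(1-|x_i'|)\le2+\alpha\le5\lambda$. Hence $|s_i-a|\le|e_i|+5\lambda$. From $a(x_i'-1)=(a-s_i)x_i'+e_i$, we get $\nn{x'-\one}\le17\lambda/a\le34/\lambda$.

By unitary invariance of the GUE, $W\one=g+o(1)$ for a standard complex Gaussian vector $g$. Thus, with high probability and for all such $x$,
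\[
(H+\alpha I)x'=\big(\lambda^2\ip\one{x'}+\alpha\big)\one+\lambda g+e',\qquad\nn{e'}\le205 .
\]
Let $d=\varphi'(|T(x')|^2)$. Since $d_i+\alpha\ge|((H+\alpha I)x')_i|$,
\[
d_i\ge\lambda^2-34\lambda-\lambda|g_i|-|e_i'| .
\]
For large $\lambda$, it follows that $d_i\ge0.9\lambda^2$ unless $|g_i|>\lambda/25$ or $|e_i'|>\lambda^2/25$. We have $\avg|g|^4=2+o(1)$. By Markov's inequality, there are at most $K_0n/\lambda^4$ exceptions, with $K_0$ absolute. Also $d_i\ge1+b\ge1.4$ for all $i$, by Lemma~\ref{lem:penalty} and $\gamma=\lambda^2-b$.

Let $\mathcal D$ be the deterministic set of all vectors $d$ with these two properties. Apply Lemma~\ref{lem:SF} with $\Pi=I$ and a Gaussian vector $g'$. Completing the square and using H\"older's inequality,
\begin{align*}
\sup_{d\in\mathcal D,\ \nn u=1}\big\{\lambda\ip u{Wu}-\avg(d|u|^2)\big\}
&\le\sup_{d\in\mathcal D}\ \lambda^2\avg\frac{|g'|^2}{d-1.3}-1.3+o(1)\\
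&\le\frac{\lambda^2}{0.9\lambda^2-1.3}+10\lambda^2(\E|G|^8)^{1/4}\Big(\frac{K_0}{\lambda^4}\Big)^{3/4}-1.3+o(1).
\end{align*}
The deterministic part tends to $1/0.9-1.3<-0.18$ as $\lambda\to\infty$. So, for $\lambda\ge\lambda_0$, with high probability, $\diag(d)-\lambda W\succeq I/10$ for all $d\in\mathcal D$. Subtracting the rank-one signal leaves $\mu_2\ge1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gpm}]
Comparing the Rayleigh quotients of $x_0$ and $\one$ gives $|\ip\one{x_0}|^2\ge1-6/\lambda$. By Lemma~\ref{lem:twosteps} and induction, every iterate $x=x_k$ with $k\ge2$ satisfies $\nn x\ge1/2$ and $\mu_2(S(x))\ge1/10$.

For such $x$, write $S=S(x)$ and $\varepsilon=\nn{Sx}$. We claim that
\begin{equation}\label{eq:PL}
(\max f-f(x))/n\le K\varepsilon^2 .
\end{equation}
Convexity gives $\varphi(t)\le t\varphi'(t)$, so $f(x)\ge-x^*Sx\ge-n\varepsilon$. Also $\max f\le n\op H$. This proves \eqref{eq:PL} when $\varepsilon\ge1/40$.

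Now let $\varepsilon<1/40$. Some eigenvalue $\mu$ of $S$ satisfies $|\mu|\le2\varepsilon<1/20$, and it must be the smallest one. The gap above it is at least $1/20$, so
\[
\ip x{(S-\mu I)x}\le20\nn{(S-\mu I)x}^2\le180\varepsilon^2 .
\]
Let $\hat x$ be optimal and let $s=\nn x^2-\nn{\hat x}^2$. By \eqref{eq:concave} and Jensen's inequality,
\[
\frac{f(\hat x)-f(x)}n\le\ip x{Sx}-\ip{\hat x}{S\hat x}-\frac{s^2}4\le180\varepsilon^2+\mu s-\frac{s^2}4\le184\varepsilon^2 .
\]
This proves \eqref{eq:PL}.

Let $\delta_k=(\max f-f(x_k))/n$. By \eqref{eq:PL} and Lemma~\ref{lem:ascent}, for $k\ge1$,
\[
\delta_{k+1}\le K\nn{x_{k+1}-x_k}^2\le K(\delta_k-\delta_{k+1}).
\]
Thus $\delta_2\le4K$, and $\delta_k$ decays geometrically. So do the step lengths. Summing them gives the theorem.
\end{proof}

\section{Second-order critical points}\label{sec:socp}

Differentiating twice,
\[
\frac12\frac{d^2}{dt^2}f(x+tu)\Big|_{t=0}=-u^*S(x)u-2\sum_i\varphi''(|x_i|^2)\,\Re(\bar x_iu_i)^2 .
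\]
At a second-order critical point, we therefore have
\begin{equation}\label{eq:socp}
S(x)x=0,\qquad u^*S(x)u\ge0\quad\text{whenever }\Re(\bar x_iu_i)=0\text{ for all }i .
\end{equation}
These conditions force $x$ to correlate with the signal.

\begin{lemma}\label{lem:correlate}
If $\op W\le3$, every second-order critical point of \eqref{eq:Q} satisfies
\[
|\ip\one x|^2\ge\frac12-\frac6\lambda-\frac2{\lambda^2}.
\]
\end{lemma}
\begin{proof}
Write $x=|x|\omega$ with $\omega\in\CC^n_1$, and let $d=\varphi'(|x|^2)$. The vectors $\one-\omega^2$ and $\mathrm i(\one+\omega^2)$ are both admissible in \eqref{eq:socp}. Adding the two inequalities gives
\[
2\avg d\ge\ip\one{H\one}+\ip{\omega^2}{H\omega^2}\ge\lambda^2-6\lambda .
\]
On the other hand, $S(x)x=0$ and Lemma~\ref{lem:penalty} give
\[
\avg d=\ip x{Hx}+\avg\big(d(1-|x|^2)\big)\le\lambda^2|\ip\one x|^2+3\lambda+2 .
\]
Combine the two bounds.
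\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
(a) Let $x$ be second-order critical. Since $\lambda_0\ge68$, Lemma~\ref{lem:correlate} gives $|\ip\one x|\ge1/2$. As $x=T(T(x))$, Lemma~\ref{lem:twosteps} gives $\mu_2(S(x))\ge1/10$. By Lemma~\ref{lem:cert}, $xx^*$ solves \eqref{eq:R}, so $x$ solves \eqref{eq:Q}.

For the algorithm, we use two known results. First, consider a sequence that stays in a compact subset of the domain of an analytic function. Suppose each step increases the function by at least a fixed multiple of the squared step length. Suppose also that the gradient at each new point is at most a fixed multiple of the step length. Then the sequence converges to a critical point~\cite[Thm.~2.9]{ABS}. The superlevel sets of $f$ are compact, so by Lemma~\ref{lem:ascent} this applies to $(x_k)_{k\ge1}$ for every $x_0$.

Second, consider a $C^1$ map whose differential is everywhere invertible. The points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set~\cite[Thm.~2]{Lee}. The differential of $T$ at $x$ is $2\,\nabla^2\Psi(T(x))^{-1}(H+\alpha I)$, which is invertible. At a fixed point where $\nabla^2f=2(H+\alpha I)-\nabla^2\Psi$ has a positive eigenvalue, this differential has an eigenvalue greater than one. Hence, for almost every $x_0$, the limit is second-order critical, and so it is optimal.

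(b) Let $p\ge2$, let $X$ be second-order critical, and put $S=S(XX^*)$. As in \eqref{eq:socp}, $SX=0$, and $\tr(U^*SU)\ge0$ whenever each row of $U$ is orthogonal to the corresponding row of $X$.

Write row $i$ of $X$ as a multiple of $\omega_i^{\top}$, with $\omega_i\in\CC^p$ a unit vector. For each standard basis vector $\zeta$ of $\CC^p$, let $U_\zeta$ have rows $\hat x_i((I-\omega_i\omega_i^*)\zeta)^\top$. These directions are admissible, and
\[
\sum_\zeta U_\zeta U_\zeta^*=(p-2)\hat x\hat x^*+B,\qquad B_{ij}=\hat x_i\overline{\hat x_j}\,|\omega_i^*\omega_j|^2 .
\]
The matrix $B$ is positive semidefinite and has the same diagonal as $\hat x\hat x^*$. Hence $\tr(SB)\le\hat x^*S\hat x+2n\op H$, and therefore $(p-1)\hat x^*S\hat x\ge-2n\op H$. By \eqref{eq:concave},
\[
\max\Phi-\Phi(XX^*)\le-\hat x^*S\hat x\le\frac{2(\lambda^2+3\lambda)}{p-1}\,n .
\]
For $p\ge p_0(\lambda)$, Lemma~\ref{lem:nearopt} applies to $XX^*$. Since $SX=0$, Lemma~\ref{lem:cert} gives $XX^*=\hat x\hat x^*$.
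\end{proof}

\section{Perspectives and conclusions}

With a suitable penalty in place of the modulus constraints, tightness, convergence of the power method and a benign landscape all hold when $\sigma$ is a small constant multiple of $\sqrt n$. The optimum is then asymptotically the posterior mean. For the convex relaxation, the range $\lambda>\lambda_c$ cannot be enlarged within the class of diagonally certified estimators, except possibly at $\lambda_c$ itself.

We do not know the true range in which the landscape of \eqref{eq:Q} is benign. Theorem~\ref{thm:converse} restricts certificates, and it says nothing about local optima. The landscape could thus remain benign for some $\lambda<\lambda_c$, but a proof would need a different argument.

For synchronization over $\mathrm O(d)$ or $\mathrm U(d)$, the analogue of $\varphi$ is a function of a $d\times d$ diagonal block, defined by a group integral. The first question is whether that function is convex. Non-Gaussian noise and incomplete measurement graphs also remain to be treated.

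\appendix

\section{Proof of Lemma~\ref{lem:bessel}}\label{app:bessel}

Under the density proportional to $e^{2r\cos\vartheta}$, the variable $\cos\vartheta$ has mean $A$ and variance $A'/2$. Hence $A'>0$, and $A$ increases from $0$ to $1$.

Let $j_l$ be the positive zeros of the Bessel function $J_0$, and let $u=r^2$. The product formula $I_0(2r)=\prod_l(1+4u/j_l^2)$ gives
\[
\frac1D=\frac Ar=\sum_l\frac4{j_l^2+4u}.
\]
Thus $D$ is analytic in $u$, with $D_u>0$. Since $A/r$ has a negative derivative, $A'<A/r$. The identities $I_0'=I_1$ and $I_1'(x)=I_0(x)-I_1(x)/x$ give $A'=2(1-A^2)-A/r$. This proves \eqref{eq:riccati}.

In terms of $D$, the last equation reads $uD_u=u-D(D-1)$. Define
\[
y=\frac{uD_u}{D-1}=\frac u{D-1}-D>0 .
\]
Then $A^2=u/D^2=(1-1/D)(1+y/D)$, and differentiation gives
\[
uy_u=y(2-y)+D(1-2y).
\]
From $D=1+u/2-u^2/12+O(u^3)$, we get $y=1-u/6+O(u^2)$.

Suppose $y_u$ has a first zero $u_0>0$. There, $0<y<1$, so the displayed equation forces $1-2y<0$. Differentiating it at $u_0$ gives $u_0y_{uu}=D_u(1-2y)<0$. This is impossible, because $y_u$ reaches zero from below. Hence $y$ is strictly decreasing. \qed

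\section{Bounds on the threshold}\label{app:bounds}

Multiplying \eqref{eq:Gamma} by $q=\gamma/\lambda^2$ gives
\begin{equation}\label{eq:qGamma}
q\,\Gamma_\theta=\theta+(\gamma-\theta)(1-q)-\gamma\,\E\frac1{D-\theta}.
\end{equation}

\paragraph{Lower bound.}
Take $\gamma=1$, and let $a=\E[1/D]=1-e^{-1}$. By \eqref{eq:riccati}, $a/2\le1-q\le a$. For $\theta\in(0,1)$, we have $1/(D-\theta)\ge1/D+\theta/D^2$. Jensen's inequality then gives
\[
q\,\Gamma_\theta\le\theta+(1-\theta)a-a-\theta a^2=\theta(1-a-a^2)<0 .
\]
By Lemma~\ref{lem:theta}, $\Gamma<0$. Here $\lambda^2=1/q\ge1/(1-a/2)>1.44$, so $\lambda_c>1.2$.

\paragraph{Upper bound.}
Given $u=|h_\gamma|^2$, let $N$ take the value $j\ge0$ with probability $u^j/(j!^2I_0(2\sqrt u))$. By \eqref{eq:density}, $N$ is Poisson with mean $\gamma$. The series of $I_1$ gives $\E[1/(N+1)\mid u]=1/D$.

For $\theta\in(0,1)$, the map $v\mapsto v/(1-\theta v)$ is convex on $[0,1]$. With $\pi_j=e^{-\gamma}\gamma^j/j!$, Jensen's inequality gives
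\[
\gamma\,\E\frac1{D-\theta}\le\gamma\,\E\frac1{N+1-\theta}=\sum_{j\ge1}\frac{j\,\pi_j}{j-\theta}\le1+\theta\sum_{j\ge1}\frac{\pi_j}{j-\theta}.
\]
Take $\gamma=8$ and $\theta=4/5$. For $j\ge3$, we have $1/(j-\theta)\le2/(j+1)$. The last sum is therefore at most
\[
2/\gamma+5\pi_1+\pi_2=1/4+72e^{-8}<0.275 .
\]
Also, $(\gamma-\theta)(1-q)\ge7.2\,(1-e^{-8})/16>0.449$. By \eqref{eq:qGamma}, $q\,\Gamma_\theta>1.249-1.22>0$. Here $\lambda^2=\gamma+b<9$, so $\lambda_c<3$.

\end{document}
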